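# $L_2$ Calibration from One-Step Transitions: The Exact Value of an Imperfect Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a misspecified black-box simulator can be calibrated from one-step transitions of a target system. Temporal-difference (TD) calibration can inflate the best squared $L_2$ error by the factor $1/(1-\gamma^2)$, and no method restricted to value queries avoids this loss. A simulator, however, also generates states. We measure by a fidelity $\lambda\in[0,1]$ how well a simulated step imitates a step of the target system *backward* in time, and prove that the optimal factor is exactly
$$\lambda+\frac{1-\lambda}{1-\gamma^2}.$$
No smoothness in the state is required. The factor one of $L_2$ calibration is therefore attainable with an exact backward simulator, or with an exact forward simulator of a reversible system. The lower bound holds even when the forward dynamics are simulated exactly, so the remaining loss is a cost of irreversibility. The upper bound rests on a small change to derivative-free TD, in which the gradient is queried after a simulated burn-in of geometric length. Although $\lambda$ cannot be estimated uniformly, a single procedure attains the optimal factor for every $\lambda$.

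## 1 Introduction

When a simulator cannot reproduce the target system, the usual aim of calibration is the parameter whose predictions are closest to the truth in $L_2$ (Tuo and Wu, 2015). In policy evaluation the truth is a long-run value, while a deployed system may supply only isolated transitions. The loss to be minimized is then not observed.

Zeng, Wen, Chen, Zhang and Zhou (2026) address this difficulty by TD calibration. They reset the simulator at observed states, estimate continuation values by rollouts, and make the TD residual orthogonal to the value gradient. They observe that the $L_2$ target calls for a different instrument, which accumulates gradients over the unobserved past. They leave open whether richer estimating equations can approach that target online.

The gap between the two targets can be large. Already for linear families, the TD solution can have $1/(1-\gamma^2)$ times the best squared error, which is about $50$ at $\gamma=0.99$. Without a simulator, a loss of this order is unavoidable (Mou, Pananjady and Wainwright, 2023). Can the simulator supply the missing past, although its dynamics are imperfect and it ordinarily runs forward? How much of the gap can it close? Must the user know how far to trust it?

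We answer these questions as follows.

- First, we find the exact optimal approximation factor. It interpolates linearly between the TD factor and the $L_2$ factor, with weight equal to the fidelity $\lambda$ of the simulator to the time-reversed target. The result covers all bounded Lipschitz simulator families and needs no stability condition. For nonlinear families the optimal output is a mixture of simulators. A single parameter can be selected at a cost of at most a factor $8$, and at no cost when $\lambda=1$.

- Second, we modify derivative-free TD by moving its two gradient queries to a simulated state. The extra cost is about one rollout per update. The effective discount factor falls from $\gamma$ to $\gamma\{(1-\lambda)/(1-\gamma^2\lambda)\}^{1/2}$.

- Third, we adapt to the unknown fidelity with no loss in the factor. An inaccurate simulator therefore does not worsen the guarantee $1/(1-\gamma^2)$.

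- Finally, we show that both ingredients are necessary. Exact forward simulation gives no worst-case improvement over all irreversible systems. Exact value queries give none even over reversible systems.

Our work draws on three strands of the literature. The first concerns imperfect computer models, following Kennedy and O'Hagan (2001) and Tuo and Wu (2015). There the response is observed with noise. We use the transition data and the derivative-free recursion of Zeng et al. (2026), and add access to simulated states. Simulating the instrument independently of the residual goes back to McFadden (1989).

The second concerns approximation factors in policy evaluation. The bound for linear TD originates with Tsitsiklis and Van Roy (1997), and Scherrer (2010) describes general instruments as oblique projections. Mou et al. (2023) and Amortila, Jiang and Szepesvári (2023) prove lower bounds for learners that have no simulator. We borrow from Mou et al. the device of hiding information in a state space too large for states to repeat. Our selection rule uses pairwise Bellman comparisons, as do Xie and Jiang (2021), Liu et al. (2025), and van der Laan, Syrgkanis and Kallus (2026).

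The third concerns backward models. Source traces (Pitis, 2018), backward planning (Chelu, Precup and van Hasselt, 2020) and expected eligibility traces (van Hasselt et al., 2021) all pass a TD residual to possible predecessors of a state. With an exact backward kernel, our instrument is the expected trace. Pitis allows an inexact model in the tabular case, and Rakhsha et al. (2022) use one to accelerate value iteration. What we add is the optimal statistical guarantee with an inexact model and a misspecified family, together with adaptation and matching lower bounds.

Section 2 defines fidelity and states the main theorem. Section 3 gives the procedures, and Section 4 their analysis. Section 5 constructs the hard instances, and Section 6 concludes. All proofs are in the Appendix.

## 2 Calibration with Simulated States

Under the policy $\pi$, the target system has kernel $P$ on a standard Borel state space, stationary law $\mu$, mean reward $r^\pi$, and discount factor $\gamma\in(0,1)$. Put $A=I-\gamma P$, so that the policy value is $V^\pi=A^{-1}r^\pi$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm.

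**Assumption 1 (Sampling).** We observe independent copies of $(s,r,s')$, where $s\sim\mu$, $s'\sim P(s,\cdot)$, $|r|\le1$ and $\mathbb E[r\mid s]=r^\pi(s)$. Given $s$, the variables $r$ and $s'$ may be dependent, for example through a random action.

The adjoint $P^*f(s')=\mathbb E[f(s)\mid s']$ is the kernel of the time-reversed system, and $A^*=I-\gamma P^*$. The simulator values are $V_\theta=V(\cdot;\theta)$ for $\theta\in\Theta$. Let $\varepsilon_{\min}=\inf_\theta\|V^\pi-V_\theta\|$, and write $\theta_{L_2}$ for a minimizer. For the TD residual $\delta(\theta)=r+\gamma V_\theta(s')-V_\theta(s)$ and any bounded instrument $W$,
$$\mathbb E[W(s)\delta(\theta)]=\langle A^*W,\;V^\pi-V_\theta\rangle.\tag{1}$$
TD calibration takes $W=\nabla V_\theta$. The $L_2$ target requires $A^*W=\nabla V_\theta$.

**Assumption 2 (Simulator access).** A *value query* at $(s,\theta)$ returns $V(s;\theta)$ plus centered noise of variance at most $\sigma^2$. A *step query* at $s$ returns a draw from a Markov kernel $Q(s,\cdot)$. Every query uses fresh randomness.

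Typically $Q$ is the simulator's own kernel at a reference parameter. It may also be a backward model. We do not assume that $Q$ preserves $\mu$.

The *fidelity* of $Q$ is the largest $\lambda\in[0,1]$ such that, for all bounded measurable $f$,
$$\lambda\,\mathbb E\big[\{f(s)-Qf(s')\}^2\big]\le\mathbb E\big[\operatorname{Var}\{f(s)\mid s'\}\big].\tag{2}$$
Thus $\lambda$ is the worst-case relative efficiency of the simulator in predicting the previous state from the current one.

**Proposition 1 (Fidelity).** *(i) We have $\lambda=1$ if and only if $Qf=P^*f$ $\mu$-almost everywhere for every bounded $f$. (ii) If the order-two Rényi divergence of $Q(s,\cdot)$ from $P^*(s,\cdot)$ is at most $D$ for $\mu$-almost every $s$, then $\lambda\ge e^{-D}$.*

Define
$$a_\lambda=\lambda+\frac{1-\lambda}{1-\gamma^2},\qquad \rho_\lambda^2=1-\frac1{a_\lambda}=\frac{\gamma^2(1-\lambda)}{1-\gamma^2\lambda}.$$

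Fix $\gamma$, $d$, $\sigma$ and $B\ge1$. Let $\mathcal C_\lambda$ consist of all instances, on any state space, in which $\Theta=[-1,1]^d$, each $V(s;\cdot)$ is bounded by $B$ and $B$-Lipschitz, and the fidelity is at least $\lambda$.

A *procedure* receives $n$ transitions, makes adaptive queries at states of its choice, and returns an arbitrary function $\hat V_n$. Its expected number of queries must be at most some finite $N_n$ that does not depend on the instance. The sequence $N_n$ may grow arbitrarily fast. The procedure *attains the factor $a$* on a class if, for every $\zeta>0$,
$$\mathbb P\big(\|\hat V_n-V^\pi\|^2>a\,\varepsilon_{\min}^2+\zeta\big)\to0\quad\text{uniformly over the class.}$$

**Theorem 1 (Optimal approximation factor).**

*(a) One procedure attains $a_\lambda$ on $\mathcal C_\lambda$ for every $\lambda\in[0,1]$ simultaneously. It returns a finite mixture $\sum_jp_jV_{\theta_j}$.*

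*(b) No procedure attains a factor below $a_\lambda$ on $\mathcal C_\lambda$. This holds even for linear one-parameter families with noise-free value queries, in which both $Q$ and the simulator dynamics equal $P$. For $\lambda>0$, the same lower bound holds on the subclass of $\mathcal C_\lambda$ satisfying the Rényi condition of Proposition 1 with $D=\log(1/\lambda)$.*

*(c) No procedure without step queries attains a factor below $1/(1-\gamma^2)$, even if $P$ is reversible and the simulator dynamics equal $P$.*

The mixture in (a) is the value of the simulator that draws $\theta_j$ with probability $p_j$ at the start of a rollout. For an affine family it equals $V_{\bar\theta}$ with $\bar\theta=\sum_jp_j\theta_j$. Table 1 lists the main cases.

**Table 1.** Optimal factor for the squared error.

| Access beyond value queries | Target system | Factor |
|---|---|---|
| None | Reversible or arbitrary | $1/(1-\gamma^2)$ |
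| Exact forward steps | Arbitrary | $1/(1-\gamma^2)$ |
| Exact forward steps | Reversible | $1$ |
| Exact backward steps | Arbitrary | $1$ |
| Steps of fidelity at least $\lambda$ | Arbitrary | $a_\lambda$ |

**Remark 1 (Frequently sampled diffusions).** Let the target solve $ds_t=\beta(s_t)\,dt+dw_t$ on a torus, where $w$ is Brownian motion and $\beta$ is smooth. If $p$ is the stationary density, the reversed process has drift $\beta^*=-\beta+\nabla\log p$ (Haussmann and Pardoux, 1986). Observe transitions over an interval $\Delta$, with $\gamma=e^{-\Delta/T_0}$.

Suppose the forward simulator has drift $\tilde\beta$ with $|\tilde\beta-\beta^*|\le m$. Here $m$ covers both the model error $\tilde\beta-\beta$ and the irreversibility $\beta-\beta^*$. Girsanov's theorem gives $D\le m^2\Delta$, and hence
$$a_\lambda\le1+m^2T_0/2\quad\text{for every }\Delta.$$
By comparison, $1/(1-\gamma^2)\ge T_0/(2\Delta)$, which diverges as sampling becomes more frequent.

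## 3 Methodology

### 3.1 Burn-in queries

For a trust level $\ell\in[0,1]$ and bounded $f$, let
$$R_\ell f=\sum_{k\ge0}(\gamma\ell)^kQ^kf.$$
A *burn-in* from $s$ draws $k\ge0$ with probability $(1-\gamma\ell)(\gamma\ell)^k$ and makes $k$ successive step queries, ending at $\tilde s$. A noisy evaluation of $f(\tilde s)$, divided by $1-\gamma\ell$, is unbiased for $R_\ell f(s)$. The expected number of steps is below $1/(1-\gamma)$, the effective length of one rollout.

### 3.2 Derivative-free TD with burn-in

At iteration $t$, run a burn-in from $s_t$ to $\tilde s_t$ and draw a Rademacher vector $u_t$. Writing $\tilde V$ for a fresh value query, set
$$\begin{aligned}
\hat\delta_t&=r_t+\gamma\tilde V(s_t';\theta_{t-1})-\tilde V(s_t;\theta_{t-1}),\\
\theta_t&=\theta_{t-1}+\eta_t\hat\delta_t\,\frac{\tilde V(\tilde s_t;\theta_{t-1}+\nu u_t)-\tilde V(\tilde s_t;\theta_{t-1}-\nu u_t)}{2\nu(1-\gamma\ell)}\,u_t.
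\end{aligned}\tag{3}$$
At $\ell=0$ this is the DF-Ind recursion of Zeng et al. (2026). Its mean field as $\nu\downarrow0$ is
$$G_\ell(\theta)=\mathbb E\big[\delta(\theta)\,R_\ell\nabla V_\theta(s)\big].$$
If $V_\theta=V^\pi$, then $\theta$ is a root for every $Q$ and $\ell$.

### 3.3 Calibration with unknown fidelity

The analysis of (3) requires $\ell\le\lambda$. To remove this requirement we use the estimable quadratic form
$$U_\ell(W)=\mathbb E\big[\{W(s')-\gamma W(s)\}^2\big]-\ell\gamma^2\,\mathbb E\big[\{W(s)-QW(s')\}^2\big].\tag{4}$$

In this subsection, let $V_\theta=\phi^\top\theta$ on a compact convex set $\Theta\subset\mathbb R^d$. Each $\phi_j$ is bounded by $B$ and can be queried as in Assumption 2. This covers affine families, with one coordinate held at $1$. It also covers mixtures of $d$ arbitrary simulators, with $\Theta$ the simplex.

Fix a tolerance $\omega\in(0,1]$. Put $\bar a_\ell=a_\ell+\omega/2$ and $J=\lceil 2/\{\omega(1-\gamma^2)\}\rceil$. Let $Z$ stack the vectors $R_{j/J}\phi$ for $j=0,\dots,J$. With $v^{\otimes2}=vv^\top$, define
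$$\begin{gathered}
\Omega=\mathbb E\{Z(s')-\gamma Z(s)\}^{\otimes2},\qquad
\Gamma=\gamma^2\,\mathbb E\{Z(s)-QZ(s')\}^{\otimes2},\qquad
\Sigma=\mathbb E\,\phi(s)^{\otimes2},\\
H=\mathbb E\big[Z(s)\{\phi(s)-\gamma\phi(s')\}^\top\big],\qquad b=\mathbb E[Z(s)r].
\end{gathered}$$
Each entry is the mean of a product of two factors. Given a transition, simulate the two factors independently and without bias, and average their products over the $n$ transitions. This gives estimates $\hat\Omega,\hat\Gamma,\hat\Sigma,\hat H,\hat b$ in one pass, with $O(dJ)$ value queries per transition. We symmetrize the first three.

For a ridge level $\xi>0$, set
$$F_\ell(c,\theta)=c^\top(\hat\Omega-\ell\hat\Gamma+2\xi I)c+\bar a_\ell\big(\theta^\top\hat\Sigma\theta-2c^\top\hat H\theta\big)-4\bar a_0^2\xi|\theta|^2 .$$

**Algorithm 1 (Adaptive calibration).**

1. Let $\hat\ell$ be the largest $\ell\in\{0,1/J,\dots,1\}$ with $\hat\Omega-\ell\hat\Gamma+2\xi I\succ0$.
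2. Find a matrix $M$ with $F_0(M\theta,\theta)\le0$ and $F_{\hat\ell}(M\theta,\theta)\le0$ for all $\theta\in\mathbb R^d$. If this step or the previous one fails, set $M=0$.
3. Return $\hat\theta\in\Theta$ such that $(\theta-\hat\theta)^\top M^\top(\hat b-\hat H\hat\theta)\le0$ for all $\theta\in\Theta$.

Step 1 is optimistic about the fidelity. Step 2 asks for one instrument $M^\top Z$ that performs optimally both at this level and at fidelity zero. By Schur complements, it is a semidefinite feasibility problem. Step 3 has a solution, because a variational inequality with a continuous map on a compact convex set always does (Hartman and Stampacchia, 1966).

## 4 Theoretical Analysis

### 4.1 The effective discount factor

**Lemma 1 (Instrument inequality).** *Let $f$ and $W$ be bounded.*

*(i) If $\ell\le\lambda$, then $\|A^*W\|^2\le U_\ell(W)$.*

*(ii) For every $Q$ and every $\ell\in[0,1]$,*
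$$U_\ell(R_\ell f)+\|f\|^2/a_\ell\le2\langle A^*R_\ell f,f\rangle.$$

*(iii) If $\ell\le\lambda$, then $\|A^*R_\ell f-f\|\le\rho_\ell\|f\|$.*

By (1) and part (iii), the equation with instrument $R_\ell f$ reproduces the $L_2$ normal equation in the direction $f$ up to relative error $\rho_\ell$. Ordinary TD corresponds to $\rho_0=\gamma$.

### 4.2 The online recursion

The following conditions are the analogues of the smoothness and stability conditions of Zeng et al. (2026), with uniform envelopes. Only Theorem 2 uses them.

**Assumption 3.** The parameter space is $\mathbb R^d$, $V(\cdot;0)$ is bounded, and $\theta_{L_2}$ exists. Each $V(s;\cdot)$ has three continuous derivatives, with operator norms bounded by constants $E_1,E_2,E_3$. The field $G_\ell$ has a root $\theta^*_\ell$, and for some $L>0$ and all $\theta$,
$$(\theta-\theta_\ell^*)^\top G_\ell(\theta)\le-L|\theta-\theta_\ell^*|^2 .$$

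For a linear family with $\Sigma\succ0$ and $\ell\le\lambda$, Lemma 1 gives the last condition with $L=(1-\rho_\ell)\lambda_{\min}(\Sigma)$.

**Theorem 2 (Derivative-free calibration).** *Suppose Assumptions 1–3 hold and $\ell\le\lambda$.*

*(i) The target satisfies*
$$|\theta_\ell^*-\theta_{L_2}|\le\frac{\rho_\ell E_1}{L}\varepsilon_{\min},\qquad
\|V^\pi-V_{\theta_\ell^*}\|\le\sqrt{a_\ell}\,\Big(\varepsilon_{\min}+\frac{E_2E_1^2\rho_\ell^2}{2L^2}\varepsilon_{\min}^2\Big).$$

*(ii) There are constants $\nu_0,K,C$ such that, for $0<\nu\le\nu_0$ and $\eta_t=2/\{L(t+K\nu^{-2})\}$, recursion (3) satisfies*
$$\mathbb E|\theta_T-\theta_\ell^*|^2\le C\big\{E_3^2\nu^4+(\nu^2T)^{-1}\big\}.$$

The first bound in (i) is that of Zeng et al. (2026, Proposition 1), with $\rho_\ell$ in place of $\gamma$. At $\ell=\lambda$, the second has the optimal leading constant. When $\ell=\lambda=1$, the recursion targets $\theta_{L_2}$ itself, however large the misspecification.

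Taking $\nu\asymp T^{-1/6}$ in (ii) gives the error rate $T^{-1/3}$, the exponent of DF-Ind. For affine families, a fixed radius gives $T^{-1/2}$.

### 4.3 Adaptation

Lemma 1 provides a different instrument for each $\ell$. Since $U_\ell$ and $a_\ell$ are both affine in $\ell$, the next lemma combines these instruments into one.

**Lemma 2 (A common linear instrument).** *Let $F$ and $F'$ be quadratic forms in $(c,\theta)\in\mathbb R^p\times\mathbb R^d$, with $F(\cdot,0)$ and $F'(\cdot,0)$ positive definite. Suppose that for every $t\in[0,1]$ and every $\theta$, some $c$ satisfies $(1-t)F(c,\theta)+tF'(c,\theta)\le0$. Then one matrix $M$ satisfies $F(M\theta,\theta)\le0$ and $F'(M\theta,\theta)\le0$ for all $\theta$.*

**Theorem 3 (Adaptive oracle inequality).** *In the setting of Section 3.3, there is a constant $C$, depending only on $\gamma,\omega,d,B,\sigma$ and $\max_\Theta|\theta|$, with the following property. Let $\tau\in(0,1)$ and $C(n\tau)^{-1/2}\le\xi\le1$. Whatever the fidelity $\lambda$, with probability at least $1-\tau$, Algorithm 1 satisfies*
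$$\|V^\pi-V_{\hat\theta}\|^2\le(a_\lambda+\omega)\|V^\pi-V_\theta\|^2+C\xi|\theta-\hat\theta|^2+\frac{C}{\xi n\tau}\quad\text{for all }\theta\in\Theta.$$

With $\xi\asymp n^{-1/2}$, the remainder is $O_p(n^{-1/2})$ without any identification condition. If $\|V_\theta-V_{\theta'}\|^2\ge c_0|\theta-\theta'|^2$ on $\Theta$, then $|\theta_{L_2}-\hat\theta|^2\le4\|V^\pi-V_{\hat\theta}\|^2/c_0$. A small fixed $\xi$ then gives
$$\|V^\pi-V_{\hat\theta}\|^2\le(a_\lambda+2\omega)\,\varepsilon_{\min}^2+O_p(n^{-1}),$$
using $O(n)$ simulator queries.

Theorem 1(a) follows by taking the $\phi_j$ to be the simulator values on a net of parameters. To obtain a single parameter instead, let $\mathbf 1_j$ be the $j$th unit vector and replace Step 3 by
$$\hat\jmath\in\arg\min_j\max_iT_{ij},\qquad T_{ij}=(\mathbf 1_i-\mathbf 1_j)^\top M^\top\big\{\hat b-\hat H(\mathbf 1_i+\mathbf 1_j)/2\big\}.\tag{5}$$

**Corollary 1 (A single parameter).** *A procedure that returns one parameter attains the factor $(1+3\rho_\lambda)/(1-\rho_\lambda)\le8a_\lambda$ on $\mathcal C_\lambda$, for every $\lambda$ simultaneously. When $\lambda=1$, the factor is one, and the procedure is consistent for $\theta_{L_2}$ whenever this minimizer is unique.*

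## 5 Limits of Forward Simulation

The hard instances have states $(x,h,j)$. Under $\mu$ the three coordinates are independent: $x$ is a fair sign, $h$ has a nondegenerate two-point law $p$, and $j$ is uniform on $\{1,\dots,S\}$. A transition sets $x'=zx$ for a random sign $z$ and draws $j'$ afresh. The family is $V_\theta=\theta x$, which is the value of the simulator with kernel $P$ and reward $\theta Ax$. Value queries are exact.

States are presented as $(x,\iota(h,j))$, where $\iota$ is an unknown bijection onto $\{1,\dots,2S\}$. Target rewards are signs whose conditional mean is proportional to an amplitude $\kappa\in[0,1/4]$. The dynamics do not depend on $\kappa$.

**Lemma 3 (Hidden discrepancy).** *Suppose that, for every $\kappa$, the reward is a fair sign independent of $(x,x')$. Suppose also that step queries, if used, draw $j'$ afresh and multiply $x$ by a sign of mean $\gamma$ that is independent of the queried state. If a procedure attains the factor $a$ over all $S$, $\iota$ and $\kappa$, then $a\ge\|V^\pi\|^2/\varepsilon_{\min}^2$, evaluated at $\kappa=1/4$.*

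**An irreversible system.** For $\lambda<1$, let $p$ be the centered law on the two roots of
$$\lambda h^2=(1-\lambda)\{1-(\gamma+h)^2\}.\tag{6}$$
Independently of the current state, draw $h'\sim p$, and then draw $z$ with mean $\gamma+h'$. Given the state, the reward has mean $\kappa xh$ and is independent of $s'$.

**Proposition 2.** *With $Q=P$, this system has fidelity exactly $\lambda$, satisfies the conditions of Lemma 3, and has $\|V^\pi\|^2/\varepsilon_{\min}^2=a_\lambda$ for $\kappa>0$.*

The coordinate $h$ records information about the last transition and has no influence on later ones, so forward simulation cannot detect it. The proof of Lemma 3 also shows that different values of $\lambda$ are indistinguishable as $S\to\infty$. Fidelity therefore cannot be estimated uniformly.

**A reversible system.** Let $h$ be a sign of mean $\gamma$, and let $h'=h$. With probability $q<1$, set $z=h$. Otherwise draw $z$ independently from $p$. Given $(x,h,z)$, the reward has mean $\kappa x\{h-\gamma-q(z-\gamma)\}$.

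**Proposition 3.** *This system is reversible and satisfies the reward condition of Lemma 3. For $\kappa>0$, the ratio $\|V^\pi\|^2/\varepsilon_{\min}^2$ tends to $1/(1-\gamma^2)$ as $q\uparrow1$.*

## 6 Discussion

A simulator of fidelity $\lambda$ closes exactly the fraction $\lambda$ of the worst-case gap between TD and $L_2$ calibration. The relevant accuracy is accuracy backward in time. For strongly irreversible systems, this favors spending effort on a backward model, since even exact forward dynamics may leave the whole gap open.

Several questions remain. For nonlinear families, Theorem 1(a) and Corollary 1 use a net whose size is exponential in $d$, while the inexpensive recursion (3) needs stability and a lower bound on $\lambda$. We have not determined the best constant for a single parameter from a nonconvex family, or the best remainder terms. Our lower bounds use a number of states quadratic in the total budget, so smaller or structured state spaces may allow better factors. It would also be useful to know the exact factor when short real trajectories are combined with simulated ones.

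## Appendix

### A.1 Proof of Proposition 1

Conditioning on $s'$ gives
$$\mathbb E\{f(s)-Qf(s')\}^2=\mathbb E\operatorname{Var}\{f(s)\mid s'\}+\|(Q-P^*)f\|^2,\tag{7}$$
which proves (i). The condition in (ii) says that $\chi^2(Q(s',\cdot)\,\|\,P^*(s',\cdot))\le e^D-1$. By Cauchy–Schwarz,
$$\{(Q-P^*)f(s')\}^2\le(e^D-1)\operatorname{Var}\{f(s)\mid s'\}.$$
Substituting into (7) proves (ii). ∎

### A.2 Proof of Lemma 1

Let $X=W(s')-\gamma W(s)$, so that $\mathbb E[X\mid s']=A^*W(s')$. Since $s'\sim\mu$,
$$\mathbb EX^2=\|A^*W\|^2+\gamma^2\,\mathbb E\operatorname{Var}\{W(s)\mid s'\}.$$
Together with (2) and (4), this proves (i).

For (ii), take $W=R_\ell f$ and $Y=W-\gamma QW$. Then
$$f=(1-\ell)W+\ell Y,\qquad \gamma\{W(s)-QW(s')\}=Y(s')-X.$$
It follows that
$$\begin{aligned}
U_\ell(W)&=(1-\ell)\mathbb EX^2+2\ell\,\mathbb E[XY(s')]-\ell\|Y\|^2,\\
2\langle A^*W,f\rangle&=2(1-\ell)\mathbb E[XW(s')]+2\ell\,\mathbb E[XY(s')].
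\end{aligned}$$
By stationarity,
$$2\mathbb E[XW(s')]-\mathbb EX^2=\mathbb EW(s')^2-\gamma^2\mathbb EW(s)^2=(1-\gamma^2)\|W\|^2.$$
Therefore
$$2\langle A^*W,f\rangle-U_\ell(W)=(1-\ell)(1-\gamma^2)\|W\|^2+\ell\|Y\|^2.$$
On the other hand, Cauchy–Schwarz gives
$$\|f\|^2\le\{(1-\ell)\|W\|+\ell\|Y\|\}^2\le a_\ell\big\{(1-\ell)(1-\gamma^2)\|W\|^2+\ell\|Y\|^2\big\}.$$
This proves (ii). Combining (i) and (ii) gives $\|A^*W-f\|^2\le(1-1/a_\ell)\|f\|^2$, which is (iii). ∎

### A.3 Proof of Theorem 2

(i) For a unit vector $v$, the function $f=v^\top\nabla V_{\theta_{L_2}}$ is orthogonal to $V^\pi-V_{\theta_{L_2}}$. By (1) and Lemma 1(iii),
$$v^\top G_\ell(\theta_{L_2})=\langle A^*R_\ell f-f,\;V^\pi-V_{\theta_{L_2}}\rangle\le\rho_\ell E_1\varepsilon_{\min}.$$
Stability gives $L|\theta_{L_2}-\theta_\ell^*|\le|G_\ell(\theta_{L_2})|$, and the first bound follows.

Now let $e=V^\pi-V_{\theta^*_\ell}$ and $f=(\theta_{L_2}-\theta^*_\ell)^\top\nabla V_{\theta^*_\ell}$. The root equation gives $\langle A^*R_\ell f,e\rangle=0$, so $\langle f,e\rangle\le\rho_\ell\|f\|\|e\|$. Hence
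$$\|e-f\|^2\ge(1-\rho_\ell^2)\|e\|^2=\|e\|^2/a_\ell.$$
Taylor's theorem gives $\|e-f\|\le\varepsilon_{\min}+E_2|\theta_{L_2}-\theta^*_\ell|^2/2$. The second bound follows from the first.

(ii) Take $\nu_0\le1$ and write $D_t=|\theta_t-\theta^*_\ell|$. Given the past and the current transition, the two factors of the increment in (3) are independent. The first has mean $\delta(\theta_{t-1})$, bounded by $C(1+D_{t-1})$, and bounded variance. By Taylor's theorem, the second has mean $R_\ell\nabla V_{\theta_{t-1}}(s_t)+O(E_3\nu^2)$, uniformly in the state. Its second moment is $O(\nu^{-2})$. Consequently,
$$\mathbb E[D_t^2\mid\text{past}]\le(1-2L\eta_t)D_{t-1}^2+C\eta_tE_3\nu^2(D_{t-1}+D_{t-1}^2)+C\eta_t^2\nu^{-2}(1+D_{t-1}^2).$$

For small $\nu_0$, the middle term is at most $\eta_t(LD_{t-1}^2/2+C'E_3^2\nu^4)$. For large $K\ge2$, we have $C\eta_t\nu^{-2}\le L/2$. With $k=t+K\nu^{-2}$, this yields
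$$\mathbb ED_t^2\le(1-2/k)\,\mathbb ED_{t-1}^2+2c_1/k+c_2/k^2,$$
where $c_1=O(E_3^2\nu^4)$ and $c_2=O(\nu^{-2})$. Enlarge $c_2$ so that $c_2\ge D_0^2K\nu^{-2}$. Since $k(k-2)\le(k-1)^2$, induction gives $\mathbb ED_t^2\le c_1+c_2/k$. ∎

### A.4 Proof of Lemma 2

Let $N(M)$ and $N'(M)$ be the symmetric matrices of the forms $\theta\mapsto F(M\theta,\theta)$ and $\theta\mapsto F'(M\theta,\theta)$. The larger of their top eigenvalues is
$$g(M)=\max_{X,X'}\operatorname{tr}\{XN(M)+X'N'(M)\},$$
where $X,X'\succeq0$ and $\operatorname{tr}(X+X')=1$. The trace is continuous, convex in $M$, and linear in $(X,X')$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), the infimum over $M$ and the maximum can be exchanged.

Fix $(X,X')$ and write $X+X'=GG^\top$, with $G$ of full column rank. Then $X'=G\Lambda G^\top$ with $0\preceq\Lambda\preceq I$. Diagonalizing $\Lambda$ gives linearly independent vectors $\theta_k$ and numbers $t_k\in[0,1]$ such that
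$$X=\sum_k(1-t_k)\theta_k\theta_k^\top,\qquad X'=\sum_kt_k\theta_k\theta_k^\top.$$
Let $c_k$ be the vector that the hypothesis provides for $(t_k,\theta_k)$. By linear independence, some $M$ has $M\theta_k=c_k$ for all $k$. For this $M$ the trace is nonpositive.

Thus $\inf g\le0$. The function $g$ is continuous, and it is coercive because $F(\cdot,0)$ is positive definite. The infimum is therefore attained. ∎

### A.5 Proof of Theorem 3

*Step 1: Estimation error.* For $W=c^\top Z$ and $f=\phi^\top\theta$, define
$$\Psi_\ell(c,\theta)=c^\top(\Omega-\ell\Gamma)c+\bar a_\ell(\theta^\top\Sigma\theta-2c^\top H\theta)
=U_\ell(W)+\bar a_\ell\{\|f\|^2-2\langle A^*W,f\rangle\}.$$
Each estimated entry averages independent products of two conditionally independent factors, whose conditional second moments are bounded. By Chebyshev's inequality, there is $\Delta_n=C_1(n\tau)^{-1/2}$ such that the following hold with probability at least $1-\tau$.

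- For all $\ell\in[0,1]$, the empirical version of $\Psi_\ell(c,\theta)$ is within $\Delta_n(|c|^2+|\theta|^2)$ of $\Psi_\ell(c,\theta)$.
- For all $\theta\in\Theta$, $|(\hat b-\hat H\theta)-(b-H\theta)|\le\Delta_n$.

We work on this event and take $C\ge C_1$, so that $\Delta_n\le\xi$. Since $\bar a_0\ge1$,
$$\xi|c|^2-5\bar a_0^2\xi|\theta|^2\;\le\;F_\ell(c,\theta)-\Psi_\ell(c,\theta)\;\le\;3\xi|c|^2-3\bar a_0^2\xi|\theta|^2.\tag{8}$$

*Step 2: An instrument for each level.* Fix $\ell\in[0,1]$ and $\theta\in\mathbb R^d$, and let $\ell'=\lfloor J\ell\rfloor/J$. The choice of $J$ gives $a_{\ell'}\le\bar a_\ell$, and (4) gives $U_\ell\le U_{\ell'}$.

Let $c$ equal $\bar a_\ell\theta$ in the block indexed by $\ell'$, and zero elsewhere. Then $c^\top Z=\bar a_\ell R_{\ell'}f$, and Lemma 1(ii) gives
$$\Psi_\ell(c,\theta)\le\bar a_\ell^2\big\{U_{\ell'}(R_{\ell'}f)-2\langle A^*R_{\ell'}f,f\rangle\big\}+\bar a_\ell\|f\|^2\le\bar a_\ell\Big(1-\frac{\bar a_\ell}{a_{\ell'}}\Big)\|f\|^2\le0.$$
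Since $|c|\le\bar a_0|\theta|$, (8) gives $F_\ell(c,\theta)\le0$.

*Step 3: One instrument for all levels.* Let $\lambda'=\lfloor J\lambda\rfloor/J$. For $\ell\le\lambda$, Lemma 1(i) and (8) give $F_\ell(c,0)\ge\xi|c|^2$. Hence $F_0(\cdot,0)$ is positive definite and $\hat\ell\ge\lambda'$. The form $F_{\hat\ell}(\cdot,0)$ is positive definite by the definition of $\hat\ell$.

Because $F_\ell$ is affine in $\ell$, Step 2 verifies the hypothesis of Lemma 2 for $F_0$ and $F_{\hat\ell}$. The matrix $M$ of Algorithm 1 therefore exists. As $F_{\lambda'}$ is a convex combination of $F_0$ and $F_{\hat\ell}$, we have $F_{\lambda'}(M\vartheta,\vartheta)\le0$ for every $\vartheta\in\mathbb R^d$.

Put $a=\bar a_{\lambda'}$, so that $1+\omega/2\le a\le a_\lambda+\omega$. For any $\vartheta$, let $c=M\vartheta$, $f=\phi^\top\vartheta$ and $y=A^*(c^\top Z)$. Lemma 1(i) and (8) give
$$\psi:=\|y\|^2+a\|f\|^2-2a\langle y,f\rangle\le\Psi_{\lambda'}(c,\vartheta)\le5\bar a_0^2\xi|\vartheta|^2-\xi|c|^2.\tag{9}$$

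*Step 4: The oracle inequality.* For $\theta\in\Theta$, take $\vartheta=\theta-\hat\theta$ and $e=V^\pi-V_{\hat\theta}$. Then $e-f=V^\pi-V_\theta$. By (1) and the definition of $\hat\theta$,
$$\langle y,e\rangle=c^\top(b-H\hat\theta)\le\Delta_n|c|.$$
Expanding both sides verifies the identity
$$(a-1)\big\{a\|e-f\|^2+2\langle y,e\rangle-\|e\|^2\big\}+\psi=\|(a-1)e-af+y\|^2.$$
The right side is nonnegative, so (9) yields
$$\begin{aligned}
\|e\|^2&\le a\|e-f\|^2+2\Delta_n|c|-\frac{\xi|c|^2}{a-1}+\frac{5\bar a_0^2\xi|\vartheta|^2}{a-1}\\
&\le(a_\lambda+\omega)\|e-f\|^2+\frac{\bar a_0\Delta_n^2}{\xi}+\frac{10\bar a_0^2\xi|\vartheta|^2}{\omega}.\qquad∎
\end{aligned}$$

### A.6 Proofs of Theorem 1(a) and Corollary 1

Given $\omega$, choose a finite $(\omega/B)$-net $\{\theta_j\}$ of $[-1,1]^d$ and let $\phi_j=V_{\theta_j}$. Write $\varepsilon_j=\|V^\pi-\phi_j\|$ and $\varepsilon_*=\min_j\varepsilon_j$. Then $\varepsilon_*\le\varepsilon_{\min}+\omega$, and all these errors are at most $B+1/(1-\gamma)$.

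Apply Theorem 3 on the simplex, with $\tau=\omega$ and $\xi=C(n\omega)^{-1/2}$. Since $a_\lambda$ decreases in $\lambda$, on every instance in $\mathcal C_\lambda$ the squared error is at most
$$a_\lambda\varepsilon_{\min}^2+O(\omega)+C_\omega n^{-1/2}$$
with probability at least $1-\omega$. Neither the constants nor the procedure depend on $\lambda$ or on the instance. Letting $\omega=\omega_n\to0$ slowly enough proves Theorem 1(a).

For the corollary, use the notation of Step 3 with $\vartheta=\mathbf 1_i-\mathbf 1_j$. Let $e=V^\pi-(\phi_i+\phi_j)/2$ and $\rho^2=1-1/a$. Since $\|y-af\|^2=\psi+a^2\rho^2\|f\|^2$, inequality (9) gives
$$\|y-af\|^2+\xi|c|^2\le a^2\rho^2\|f\|^2+10\bar a_0^2\xi.$$
Also $|T_{ij}-\langle y,e\rangle|\le\xi|c|$. By Cauchy–Schwarz,
$$|T_{ij}-a\langle f,e\rangle|\le\big(\|y-af\|^2+\xi|c|^2\big)^{1/2}\big(\|e\|^2+\xi\big)^{1/2}\le a\rho\|f\|\|e\|+C\sqrt\xi.$$
Now $2\langle f,e\rangle=\varepsilon_j^2-\varepsilon_i^2$, and the parallelogram law gives $2\|f\|\|e\|\le\varepsilon_i^2+\varepsilon_j^2$. Thus, up to an additive error $C\sqrt\xi$,
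$$(1-\rho)\varepsilon_j^2-(1+\rho)\varepsilon_i^2\le2T_{ij}/a\le(1+\rho)\varepsilon_j^2-(1-\rho)\varepsilon_i^2.$$

Taking $j$ to be the best index in the upper bound shows that $\min_j\max_i2T_{ij}/a\le2\rho\varepsilon_*^2+C\sqrt\xi$. Taking $j=\hat\jmath$ and $i$ the best index in the lower bound then gives
$$(1-\rho)\varepsilon_{\hat\jmath}^2\le(1+3\rho)\varepsilon_*^2+2C\sqrt\xi.$$
Let $\omega_n\to0$ as before, noting that $a\le a_\lambda+\omega_n$. The resulting factor equals $(1+3\rho_\lambda)(1+\rho_\lambda)a_\lambda\le8a_\lambda$. Consistency at $\lambda=1$ follows because the loss is continuous on a compact set. ∎

### A.7 Proof of Lemma 3

Fix $\zeta>0$. Choose $n$ such that, on every instance,
$$\|\hat V_n-V^\pi\|^2\le a\varepsilon_{\min}^2+\zeta\tag{10}$$
holds with probability at least $0.9$. Stop the procedure after $10N_n$ queries. Its transcript then involves at most $K=2n+20N_n$ labels.

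Draw $\iota$ uniformly, and reveal its values only as they are needed. Whenever the target system or a step query generates a pair $(h,j)$, the index $j$ is fresh and uniform. The pair has therefore been revealed before with probability at most $K/S$. If it has not, its label is uniform among the unused labels, whatever the value of $h$.

Except with probability $K^2/S$, the transcript can thus be coupled to an ideal one in which every generated label is drawn uniformly from the unused labels. In the ideal transcript, rewards are independent fair signs. Each step query multiplies $x$ by an independent sign of mean $\gamma$, and each value query returns $\theta x$. Its law does not depend on $\kappa$. For large $S$, the transcript laws at $\kappa=0$ and $\kappa=1/4$, averaged over $\iota$, are consequently within $0.1$ in total variation.

Let $u$ be the uniform law on the presented states, and let $p_0$ be the smaller mass of $p$. For every $\iota$, we have $2p_0u\le\mu\le2u$. Let $\mathcal E$ be the event that the procedure finishes within $10N_n$ queries and $\|\hat V_n\|_{L_2(u)}^2\le\zeta/(2p_0)$. This event depends only on the transcript and the procedure's own randomness.

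At $\kappa=0$ we have $V^\pi=0$ and $\varepsilon_{\min}=0$. By (10) and Markov's inequality, $\mathbb P(\mathcal E)\ge0.8$ for every $\iota$. Hence $\mathbb P(\mathcal E)\ge0.7$ at $\kappa=1/4$ for some $\iota$. For that instance, $\mathcal E$ and (10) hold together with positive probability, so
$$\|V^\pi\|\le(\zeta/p_0)^{1/2}+(a\varepsilon_{\min}^2+\zeta)^{1/2}.$$
The quantities $\|V^\pi\|$, $\varepsilon_{\min}$ and $p_0$ do not depend on $S$ or $\iota$. Let $\zeta\downarrow0$. ∎

### A.8 Proofs of Proposition 2 and Theorem 1(b)

Equation (6) is equivalent to
$$h^2+2\gamma(1-\lambda)h=(1-\lambda)(1-\gamma^2).$$
Its roots have opposite signs, and (6) shows that they satisfy $|\gamma+h|\le1$. The system is therefore well defined. Taking expectations gives
$$v:=\mathbb Eh^2=(1-\lambda)(1-\gamma^2).$$
The sign $x'=zx$ is fair and independent of $(z,h')$, so $\mu$ is stationary. Direct calculation gives
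$$Px=\gamma x,\qquad P(xh)=vx,\qquad P^*x=x(\gamma+h).$$

*Fidelity.* Write $f=c_0+c_1x+g$ with $\mathbb E[g\mid x]=0$. The next state depends on the current one only through $x$. Hence $P^*g=0$, and $Pg$ is a centered function of $x$. This gives $Pg=\langle g,P^*x\rangle x=\langle g,xh\rangle x$. It follows that
$$\begin{aligned}
\|(P-P^*)f\|^2&=\langle g,xh\rangle^2+c_1^2v\le(1-\lambda)(1-\gamma^2)(\|g\|^2+c_1^2),\\
\mathbb E\operatorname{Var}\{f(s)\mid s'\}&=\|f\|^2-\|P^*f\|^2=\|g\|^2+\lambda(1-\gamma^2)c_1^2.
\end{aligned}$$
Thus $\lambda\|(P-P^*)f\|^2\le(1-\lambda)\mathbb E\operatorname{Var}\{f(s)\mid s'\}$, with equality at $f=x$. By (7), the fidelity of $Q=P$ is exactly $\lambda$.

*Conditions of Lemma 3.* The variable $h$ is centered and independent of $(x,x')$, so $\mathbb E[r\mid x,x']=0$. The sign $z$ has mean $\gamma$ and is independent of the current state.

*Value.* We have $A(xh)=xh-\gamma vx$ and $Ax=(1-\gamma^2)x$. Therefore
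$$V^\pi=\kappa\{xh+\gamma(1-\lambda)x\},\qquad\varepsilon_{\min}^2=\kappa^2v,\qquad
\frac{\|V^\pi\|^2}{\varepsilon_{\min}^2}=1+\frac{\gamma^2(1-\lambda)^2}{v}=a_\lambda.$$
This proves Proposition 2. With Lemma 3, it gives the lower bound for $Q=P$ and $\lambda<1$.

For the Rényi subclass with $0<\lambda<1$, let $Q$ draw $h'\sim p$, a uniform $j'$, and an independent sign $z$ of mean $\gamma$. From $(x,h,j)$, the kernel $P^*$ does the same, except that its sign has mean $\gamma+h$. By (6), at every state,
$$\chi^2(Q\,\|\,P^*)=\frac{h^2}{1-(\gamma+h)^2}=\frac{1-\lambda}{\lambda}.$$
The Rényi divergence is thus $\log(1/\lambda)$, and Lemma 3 applies as before.

For $\lambda=1$, let $h'$ be a fair sign independent of $z$, where $\mathbb Ez=\gamma$, and keep the reward mean $\kappa xh$. Then $Q=P=P^*$ and $V^\pi=\kappa xh$. The ratio in Lemma 3 is $1=a_1$. ∎

### A.9 Proofs of Proposition 3 and Theorem 1(c)

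The coordinate $h$ stays fixed, $x$ follows a symmetric two-state chain given $h$, and $j$ is refreshed. The system is therefore reversible.

The pair $(h,z)$ is exchangeable, with $\mathbb E[z-\gamma\mid h]=q(h-\gamma)$. Hence $\mathbb E[h-\gamma\mid z]=q(z-\gamma)$, which gives $\mathbb E[r\mid x,x']=0$. The mean reward is $r^\pi=\kappa(1-q^2)x(h-\gamma)$. On functions of the form $x\,w(h)$, the operator $P$ acts as multiplication by $\gamma+q(h-\gamma)$. Consequently,
$$V^\pi=\kappa(1-q^2)\,x\,w_q(h),\qquad w_q(h)=\frac{h-\gamma}{1-\gamma^2-\gamma q(h-\gamma)}.$$

As $q\uparrow1$, we have $w_q(h)\to(h-\gamma)/(1-\gamma h)=h$. For $q$ near one, the projection coefficient of $V^\pi$ on $x$ lies in $[-1,1]$. Therefore
$$\frac{\|V^\pi\|^2}{\varepsilon_{\min}^2}=\frac{\mathbb Ew_q(h)^2}{\operatorname{Var}w_q(h)}\longrightarrow\frac1{1-\gamma^2}.$$
Applying Lemma 3 for each $q<1$ proves Theorem 1(c). ∎

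## References

Amortila, P., Jiang, N. and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*. arXiv:2307.13332.

Chelu, V., Precup, D. and van Hasselt, H. (2020). Forethought and hindsight in credit assignment. *NeurIPS*. arXiv:2010.13685.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica* 115, 271–310.

Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. *Annals of Probability* 14, 1188–1205.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *Journal of the Royal Statistical Society B* 63, 425–464.

Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P. and Jiang, N. (2025). Model selection for off-policy evaluation: new algorithms and experimental protocol. *NeurIPS*. arXiv:2502.08021.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57, 995–1026.

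Mou, W., Pananjady, A. and Wainwright, M. J. (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research* 48. arXiv:2012.05299.

Pitis, S. (2018). Source traces for temporal difference learning. *AAAI*. arXiv:1902.02907.

Rakhsha, A., Wang, A., Ghavamzadeh, M. and Farahmand, A. (2022). Operator splitting value iteration. *NeurIPS*. arXiv:2211.13937.

Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8, 171–176.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42, 674–690.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Annals of Statistics* 43, 2331–2352.

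van der Laan, L., Syrgkanis, V. and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

van Hasselt, H., Madjiheurem, S., Hessel, M., Silver, D., Barreto, A. and Borsa, D. (2021). Expected eligibility traces. *AAAI*. arXiv:2007.01839.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*. arXiv:2008.04990.

Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026). Temporal-difference calibration of black-box simulators. arXiv:2610.35311.
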